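# Do class-specific principal component scores leak the label?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiclass functional classifier of Wang and Cao represents each curve by its scores in the Karhunen–Loève basis of its own class. These features depend on the label, so they may reveal more about it than the curve does. For Gaussian classes with known eigenfunctions, we prove that the centred scores carry at most an absolute constant times the information in the curve, for any number of classes, priors, means and covariances. The constant is one for two classes and for commuting covariances. With estimated eigenfunctions, no such bound holds. If the labels are pure noise, $J$ scores computed from $N$ curves per class undergo a phase transition at $J\asymp\sqrt N$, and we find the exact limits of the best and worst validation accuracies. These limits do not depend on the covariance operator.

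## 1. Introduction

Most classifiers for curves and images first reduce each observation to a vector of projection scores. Usually all classes share one basis [8], or every observation is projected on the basis of every class [5]. Wang and Cao [19] formulate their multiclass network differently. An observation from class $k$ is expanded in the eigenfunctions of class $k$, and both the conditional class probabilities and the risk are defined through the resulting scores. Since the label selects the basis, the data-processing inequality does not apply. We ask how much more such scores can say about the label than the curve itself.

For Gaussian classes, this is a question about rotating each component of a mixture onto common, ordered principal axes. Entropic Kneser–Poulsen inequalities [1, 2] compare mixtures whose components are translated, and do not cover this operation. Schechtman, Schlumprecht and Zinn [16] treat the extremal relative rotation of two ellipsoids. For general mixtures, the closest tools are the pairwise bounds of Haussler and Opper [12] and of Kolchinsky and Tracey [13]. Their Bhattacharyya lower bound can be exponentially smaller than the information in the scores (Section 4.3). On the empirical side, preprocessing before a split is known to bias validation in either direction [15], and confound regression can give accuracy below chance [17]. We know of no threshold or limit theorem for class-specific principal components.

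The answer has two parts. With known eigenfunctions, Gaussian scores inflate the information by at most a universal factor. With estimated eigenfunctions, they can support nearly perfect validation accuracy when the curves contain no information at all.

Section 2 defines the scores, and Section 3 states the results. Section 4 gives examples that delimit them, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Class-specific scores

Let $Y\in\{1,\dots,K\}$ have probabilities $w_k$. Given $Y=k$, let $X\in L^2([0,1]^d)$ have mean $\mu_k$ and covariance
$$\Omega_k=\sum_{j\ge1}\lambda_{kj}\,\psi_{kj}\otimes\psi_{kj},\qquad \lambda_{k1}\ge\lambda_{k2}\ge\dots>0,$$
where $(\psi_{kj})_j$ is an orthonormal basis. The class-specific scores are
$$\xi=(\xi_j)_{j\ge1},\qquad \xi_j=\langle X-\mu_Y,\psi_{Yj}\rangle .$$
The mean is not subtracted in [19]. Section 4.1 shows that our bounds are impossible without centring.

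The smallest cross-entropy attainable from a feature $Z$ is $H(Y)-I(Y;Z)$, where $H$ is entropy and $I$ is mutual information. For the loss of [19], the quantities to compare are therefore $I(Y;\xi)$ and $I(Y;X)$. We write $\operatorname{err}(Z)$ for the Bayes misclassification rate.

### 2.2 Estimated scores and validation

Suppose that class $k$ contributes curves $X_{k1},\dots,X_{kN}$, with sample mean $\bar X_k$ and sample covariance $\widehat\Omega_k$ (divisor $N$). Let $(\widehat\lambda_{kj},\widehat\psi_{kj})$ be its ordered eigenpairs, with signs chosen by any measurable rule based on $\widehat\Omega_k$. For $J<N$, put
$$\widehat\xi_{ki}=\big(\langle X_{ki}-\bar X_k,\widehat\psi_{kj}\rangle\big)_{j\le J}.$$

As in Algorithm 1 of [19], the scores are extracted before the sample is split. The indices $i\le N_1$ are used for training and the other $N_2=N-N_1$ for validation. A classifier $G$ is a measurable function of the labelled training scores and one further score vector. Its accuracy $\operatorname{acc}(G)$ is the expected fraction of validation scores that it labels correctly.

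Quadratic discriminant analysis (QDA) fits a Gaussian density to the training scores of each class and returns the most likely class. *Reversed QDA* returns the least likely class.

## 3. Theoretical properties

### 3.1 Known eigenfunctions

**Assumption 1** (Gaussian classes). Given $Y$, the curve $X$ is Gaussian.

**Theorem 3.1.** *There is an absolute constant $C_\star$ such that, under Assumption 1,*
$$I(Y;\xi)\le C_\star\, I(Y;X)$$
*for every $K$ and all priors, means and covariance operators.*

**Remark 1.** If all classes have mean zero and the same ordered eigenfunctions, then $\xi$ is equivalent to $X$. Theorem 3.1 thus says that, among Gaussian problems with prescribed spectra, the aligned one is the least informative up to a universal factor. There is no reverse inequality, since $I(Y;\xi)=0$ whenever the spectra coincide.

**Remark 2.** Let $I_m$ be the information in $m$ curves that are independent given $Y$. Applying the theorem to the posterior after $m$ curves gives $I(Y;\xi)-I_m\le C_\star(I_{m+1}-I_m)$. Hence
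$$I_m\ge\{1-(1-1/C_\star)^m\}\,I(Y;\xi).$$
A universal number of curves recovers 99% of the information that the scores appear to contain.

In two cases there is no inflation at all.

**Theorem 3.2.** *Suppose that Assumption 1 holds. If $K=2$, or if the $\Omega_k$ commute, then*
$$I(Y;\xi)\le I(Y;X),\qquad \operatorname{err}(X)\le\operatorname{err}(\xi).$$
*For arbitrary $K$ and covariances, $\operatorname{err}(X)\le (K/2)\operatorname{err}(\xi)$.*

**Remark 3.** For $K=2$ the error inequality holds under every prior. By Blackwell's theorem on dichotomies [4], the scores can then be simulated from the curve without knowing the label. This fails for $K=3$ (Section 4.2).

### 3.2 Phase transition for estimated eigenfunctions

**Assumption 2** (Pure-noise labels). The $KN$ curves are i.i.d. Gaussian, with a covariance operator of infinite rank that may depend on $N$. The number $K\ge2$ is fixed, and $N_1/N\to\rho\in(0,1)$.

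With $\Phi$ the standard normal distribution function, define
$$A_K(x)=\int\Phi(z+x)^{K-1}\,d\Phi(z),\qquad\text{so that } A_K(0)=1/K.$$

**Theorem 3.3.** *Under Assumption 2, let $J^2/N\to c\in[0,\infty)$ and put $\kappa=\sqrt{c\rho/\{2(1-\rho)\}}$. Then*
$$\sup_G\operatorname{acc}(G)\to A_K(\kappa),\qquad \inf_G\operatorname{acc}(G)\to A_K(-\kappa).$$
*Reversed QDA attains the first limit, and QDA attains the second. If $J^2/N\to\infty$, the supremum tends to $1$ and the infimum tends to $0$.*

**Remark 4.** Every classifier is asymptotically at chance level if and only if $J=o(\sqrt N)$. No eigengap or decay condition is needed, so the result applies where the perturbation expansions of [11] do not.

The cause is that the scores of a class are exactly uncorrelated over the whole sample. Chance correlations in the training part must therefore recur with the opposite sign in the validation part. For $K=2$ and $\rho=0.7$, the limiting range of accuracies is about $[0.22,0.78]$ at $J=\sqrt N$, and $[0.01,0.99]$ at $J=3\sqrt N$.

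**Remark 5.** The theorem concerns the construction in Section 2 of [19]. The simulations and the MNIST analysis there use a fixed Fourier basis and are not affected.

## 4. Examples

### 4.1 Independent non-Gaussian scores

Let $(\phi_j)$ be an orthonormal basis. Let the $\zeta_j$ be independent with mean zero and variance one, with $\zeta_1$ Laplace and the others Gaussian. For two equally likely classes, set
$$X=a_Y\zeta_1\phi_1+b_Y\zeta_2\phi_2+\sum_{j\ge3}j^{-1}\zeta_j\phi_j,$$
where $(a_1,b_1)=(1+\epsilon,1)$ and $(a_2,b_2)=(1,1+\epsilon)$.

As $\epsilon\downarrow0$, the two laws of $X$ merge in total variation, so $I(Y;X)\to0$. The first two scores tend to $(\zeta_1,\zeta_2)$ in one class and to $(\zeta_2,\zeta_1)$ in the other, so $I(Y;\xi)$ has a positive limit. Assumption 1 therefore cannot be weakened to independence of the scores. Taking $\zeta_1\sim N(1,1)$ gives the same failure for Gaussian classes with uncentred scores.

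### 4.2 Three Gaussian classes

Take three equally likely centred classes that differ only in two coordinates, independent of the rest. Let their precision matrices there be $\operatorname{diag}(1,5)$, $\operatorname{diag}(5,1)$ and $\operatorname{diag}(2,4)$, and let all other variances be below $1/5$. The bivariate densities satisfy
$$h_3=\sqrt{8/5}\,h_1^{3/4}h_2^{1/4}<h_1+h_2,$$
so $P(Y=3\mid X)<1/2$ always.

Given the scores, the odds of class 3 are proportional to $e^{(\xi_2^2-\xi_1^2)/2}$ and are unbounded. No randomization of $X$ can reproduce the scores, although the covariances commute.

### 4.3 Pairwise distances do not suffice

Take uniform priors, zero means and common eigenfunctions. With $M=(\log K)^2$, let $\lambda_{kj}=M^{-2j}$ for $j\ne k$, and $\lambda_{kk}=M^{1-2k}$.

All pairwise Bhattacharyya distances are at most $\log\log K$, and so is the resulting lower bound on $I(Y;X)$. However, $\arg\max_{j\le K}M^j|\xi_j|$ equals $Y$ with probability tending to one, so $I(Y;\xi)\sim\log K$. Such rare, large eigenvalues are the main difficulty in proving Theorem 3.1.

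## 5. Summary

For Gaussian classes, population scores overstate the available information by at most a universal factor. Estimated scores create information once $J$ reaches the order of $\sqrt N$, by an amount that Theorem 3.3 determines exactly. We have not determined whether $C_\star=1$ for three or more noncommuting covariances. Theorem 3.3 is also limited to equal class sizes.

## Appendix

Throughout, $C$ is an absolute constant that may change between occurrences.

### A.1 Preliminaries

It suffices to prove Theorems 3.1 and 3.2 in finite dimension. Project $X$ on the first $p$ elements of an orthonormal basis, chosen to be a common eigenbasis in the commuting case. This cannot increase information or decrease the Bayes error. The projected covariances are positive definite, and their $j$th eigenvalues tend to $\lambda_{kj}$. The laws of the first $J$ scores thus converge in total variation. Let $p\to\infty$, and then let $J\to\infty$ using martingale convergence of the posterior.

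In A.1–A.3 we may therefore assume that
$$X\mid Y=k\sim N(\mu_k,\Sigma_k)\ \text{ on }\mathbb R^p,\qquad \xi\mid Y=k\sim N(0,\operatorname{diag}(\lambda_{k1},\dots,\lambda_{kp})),$$
where the $\lambda_{kj}$ are the ordered eigenvalues of $\Sigma_k$. Let $h_k$ be the class densities of $X$, and put $\mathcal I=I(Y;X)$.

The function $\chi(r)=\log\cosh(\tfrac12\log r)$ satisfies
$$r-1-\log r\le C\chi(r)\quad(0<r\le16),\qquad 1+\log r\le C\chi(r)\quad(r\ge2).\tag{A.1}$$
If $e^{s_1},\dots,e^{s_p}$ are the eigenvalues of $\Sigma_l^{-1}\Sigma_k$, the Gelfand–Naimark–Lidskii theorem [3, §III.4] gives the majorization
$$\big(\log(\lambda_{kj}/\lambda_{lj})\big)_{j\le p}\prec(s_j)_{j\le p}.\tag{A.2}$$

The first lemma combines (A.2) with a standard argument; compare [12, 20].

**Lemma A.1.** *If $Y'$ is drawn from the posterior given $X$, conditionally independently of $Y$, then $E\sum_j\chi(\lambda_{Yj}/\lambda_{Y'j})\le2\mathcal I$.*

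*Proof.* Let $b(k,l)=-\log\int\sqrt{h_kh_l}$. Drop the nonnegative mean term in the Gaussian formula for $b$, and use (A.2) and the convexity of $\log\cosh$. This gives
$$b(k,l)\ge\tfrac12\sum_j\log\cosh(s_j/2)\ge\tfrac12\sum_j\chi(\lambda_{kj}/\lambda_{lj}).$$

Let $P$ be the law of $(Y,X,Y')$, and let $Q$ be the product of the laws of $(Y,X)$ and $Y'$. Then $\mathrm{KL}(P\|Q)=I(Y';X)=\mathcal I$. The variable
$$U=b(Y,Y')+\tfrac12\log\{h_{Y'}(X)/h_Y(X)\}$$
has $E_Qe^U=1$. By exchangeability of $Y$ and $Y'$, it has $E_PU=E\,b(Y,Y')$. The inequality $E_PU\le\mathrm{KL}(P\|Q)+\log E_Qe^U$ finishes the proof. ∎

The second lemma is a variant of Shearer's inequality [7] in which the covering set may depend on the set being covered.

**Lemma A.2.** *Let $S,T$ be random subsets of a finite set $\mathcal P$, with $P(a\in T\mid S)\ge\delta>0$ whenever $a\in S$. For any weights $\pi_a\in(0,1/2]$,*
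$$H(S)\le E|S|+\frac1\delta\Big\{I(S;T)+E\sum_{a\in S}\log\frac1{\pi_a}+2E\sum_{a\in T}\pi_a\Big\}.$$

*Proof.* Order $\mathcal P$. Let $L_a\ge0$ be minus the logarithm of the conditional probability of the observed value of $1_{a\in S}$, given the earlier indicators. Each $L_a$ is a function of $S$, and $H(S)=E\sum_aL_a$. Since $-(1-x)\log(1-x)\le x$, we have $E\sum_{a\notin S}L_a\le E|S|$.

Put $S'=S\cap T$. Given $S'$, generate a subset in order by including the elements of $S'$ automatically and deciding the others with the original conditional probabilities. This assigns probability $\exp(-\sum_{a\notin S'}L_a)$ to $S$. By Gibbs' inequality,
$$H(S\mid T,S')\le E\sum_{a\notin S'}L_a.$$
Since $H(S)=I(S;T)+H(S'\mid T)+H(S\mid T,S')$, it follows that
$$\delta\, E\sum_{a\in S}L_a\le E\sum_{a\in S'}L_a\le I(S;T)+H(S'\mid T).$$
Bound $H(S'\mid T)$ by Gibbs' inequality, using the law that keeps each $a\in T$ independently with probability $\pi_a$. The claim follows from $-\log(1-\pi_a)\le2\pi_a$. ∎

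### A.2 Proof of Theorem 3.1

**Proposition A.3.** *For fixed $\alpha_1\ge\dots\ge\alpha_p>0$, put $r_j=\lambda_{Yj}/\alpha_j$ and $\mathcal E=\mathcal I+E\sum_j\chi(r_j)$. Then $I(Y;\xi)\le C\mathcal E$.*

This implies the theorem. Construct $Y'$ as in Lemma A.1 from a second observation, independent of $(X,\xi)$ given $Y$. Then $I(Y;Y')\le\mathcal I$ and $I(Y;X\mid Y')\le\mathcal I$. Applying the proposition conditionally on $Y'$, with $\alpha_j=\lambda_{Y'j}$, gives
$$I(Y;\xi)\le I(Y;Y')+I(Y;\xi\mid Y')\le\mathcal I+C(\mathcal I+2\mathcal I).$$

To prove the proposition, we show that each large ratio $r_j$ can either be charged directly to $\mathcal I$ or be located from the curve with probability bounded below.

*Step 1: a ladder of noise levels.* Let $X^t=X+W_t$, where $W$ is an independent Brownian motion in $\mathbb R^p$. Put $\mathcal I(t)=I(Y;X^t)$ and
$$\iota(t)=2t\,E\operatorname{tr}\operatorname{Cov}\big((\Sigma_Y+t)^{-1}(X^t-\mu_Y)\,\big|\,X^t\big).$$
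De Bruijn's identity, applied with and without conditioning on $Y$, gives $-\mathcal I'(t)=\iota(t)/(4t)$. Hence
$$\int_1^2\sum_{\ell\in\mathbb Z}\iota(\tau2^\ell)\,\frac{d\tau}{\tau}\le4\mathcal I.$$
Fix $\tau$ such that the levels $t_\ell=\tau2^\ell$ satisfy $\sum_\ell\iota(t_\ell)\le6\mathcal I$.

Draw $Y_\ell$ from the posterior given $X^{t_\ell}$, with independent randomization for each $\ell$, and define
$$g_\ell(k)=\sqrt{t_\ell}\,(\Sigma_k+t_\ell)^{-1}(X^{t_\ell}-\mu_k).$$
Then
$$\sum_\ell E|g_\ell(Y)-g_\ell(Y_\ell)|^2=\sum_\ell\iota(t_\ell)\le6\mathcal I.\tag{A.3}$$

*Step 2: blocks and alarms.* Let $B_\ell=\{j:t_\ell/2<\alpha_j\le t_\ell\}$. For a nonempty block, put $q_\ell=\min B_\ell$. Call $j\in B_\ell$ *raised* in class $k$ if $\lambda_{kj}>8t_\ell$. A raised index has $r_j>8$, and any other has $r_j\le16$. The raised indices form an initial segment of $B_\ell$, whose length we denote by $n_\ell=n_\ell(k)$.

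If $n_\ell\ge1$, define
$$e_\ell=\sum_{j\in B_\ell\text{ raised}}\lambda_{kj}/t_\ell\ \ge8,\qquad u_\ell=\min\{u:t_{\ell+u}\ge\lambda_{kq_\ell}\}\ \ge4.$$
Since $2^{u_\ell-1}<r_{q_\ell}$, (A.1) gives
$$n_\ell+u_\ell\le C\sum_{j\in B_\ell}\chi(r_j).\tag{A.4}$$

Let $\mathcal P$ be the finite set of pairs $(\ell,u_\ell(k))$ that arise for some class. Define the set of *alarms* $T\subset\mathcal P$ by declaring $(\ell,u)\in T$ when
$$\lambda_{Y_{\ell+u},\,q_\ell}>2t_\ell\qquad\text{or}\qquad|g_\ell(Y_\ell)-g_\ell(Y_{\ell+u})|\ge1/9.$$
The set $T$ is a randomized function of $X$, so $I(Y;T)\le\mathcal I$.

Because $Y_{\ell+u}$ has the law of $Y$, the first condition has probability at most $P(r_{q_\ell}>2)\le CE\chi(r_{q_\ell})$.

For the second condition, let $P$ and $Q$ be the laws of
$$(X^{t_\ell},X^{t_{\ell+u}},Y_\ell,Y)\qquad\text{and}\qquad(X^{t_\ell},X^{t_{\ell+u}},Y_\ell,Y_{\ell+u}).$$
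The Markov property gives $\mathrm{KL}(P\|Q)=\mathcal I(t_\ell)-\mathcal I(t_{\ell+u})$. The squared Hellinger distance is at most the KL divergence, so $Q(F)\le2P(F)+2\mathrm{KL}(P\|Q)$ for every event $F$. The second condition therefore has probability at most
$$162\,\iota(t_\ell)+2\{\mathcal I(t_\ell)-\mathcal I(t_{\ell+u})\}.$$
The differences in braces sum over $\ell$ to at most $u\mathcal I$. Consequently
$$E\sum_{(\ell,u)\in T}2^{-u}\le C\sum_{u\ge1}2^{-u}(1+u)\,\mathcal E\le C\mathcal E.\tag{A.5}$$

*Step 3: a raised block causes an alarm or contributes to (A.3).* Fix $k$ and $\ell$ with $n_\ell\ge1$. Write $u=u_\ell$, $q=q_\ell$, $s=t_\ell$ and $t=t_{\ell+u}$. We claim that
$$P\big((\ell,u)\in T\ \text{ or }\ |g_\ell(k)-g_\ell(Y_\ell)|^2\ge e_\ell/648\ \big|\ Y=k\big)\ge1/12.\tag{A.6}$$

Condition further on $X^t$ and on $Y_{\ell+u}=l$. If $\lambda_{lq}>2s$, there is an alarm. Suppose then that $\lambda_{lq}\le2s$.

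The draw $Y_{\ell+u}$ uses only $X^t$ and independent randomness. So $X^s$ is conditionally Gaussian, with covariance $(t-s)(\Sigma_k+s)(\Sigma_k+t)^{-1}$. Let $c_1\ge\dots\ge c_p$ be its eigenvalues. They belong to the ordered eigenvectors $v_1,\dots,v_p$ of $\Sigma_k$. For raised $j\in B_\ell$ we have $\lambda_{kj}\le t$ and $t\ge16s$, so $c_j\ge\lambda_{kj}/4$.

Put $\Gamma=s(\Sigma_l+s)^{-1}-s(\Sigma_k+s)^{-1}$. The vector $\zeta=g_\ell(l)-g_\ell(k)$ equals $s^{-1/2}\Gamma X^s$ plus a constant. Its conditional second moment is thus at least $s^{-1}\sum_jc_j|\Gamma v_j|^2$.

Let $1\le i\le n_\ell$. The span of $v_1,\dots,v_{q+i-1}$ meets the span of the last $p-q+1$ eigenvectors of $\Sigma_l$ in dimension at least $i$. Every unit vector $v$ in this intersection satisfies $v^\top\Gamma v\ge1/3-1/9=2/9$. The Hilbert–Schmidt norm of $\Gamma$ on a subspace does not depend on the orthonormal basis, so
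$$\sum_{j\le q+i-1}|\Gamma v_j|^2\ge4i/81.$$
Summation by parts against the nonincreasing sequence $c_j$ now gives
$$s^{-1}\sum_jc_j|\Gamma v_j|^2\ge\frac4{81s}\sum_{j=q}^{q+n_\ell-1}c_j\ge\frac{e_\ell}{81}.$$

Any Gaussian vector, centred or not, satisfies $E|\zeta|^4\le3(E|\zeta|^2)^2$. By the Paley–Zygmund inequality, with conditional probability at least $1/12$,
$$|\zeta|\ge\sqrt{e_\ell/162}\ge2/9.$$
On this event, if there is no alarm, then $|g_\ell(k)-g_\ell(Y_\ell)|\ge|\zeta|-1/9\ge|\zeta|/2$. This proves (A.6).

*Step 4: coding the scores.* Call a block with $n_\ell\ge1$ *listed* in class $k$ if
$$P\big((\ell,u_\ell)\in T\mid Y=k\big)\ge1/24,$$
and *unlisted* otherwise. For an unlisted block, (A.6) gives $e_\ell\le CE(|g_\ell(k)-g_\ell(Y_\ell)|^2\mid Y=k)$. By (A.3),
$$E\sum_{\ell\text{ unlisted}}e_\ell\le C\mathcal I.\tag{A.7}$$

Let $S=S(Y)$ consist of the pairs $(\ell,u_\ell)$ of the listed blocks. Apply Lemma A.2 with $\delta=1/24$ and $\pi_{(\ell,u)}=2^{-u}$. Since $I(S;T)\le\mathcal I$, (A.4) and (A.5) give $H(S)\le C\mathcal E$.

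Let $R=R(Y)$ be the set of raised indices in listed blocks. It is determined by $S$ and the corresponding positive integers $n_\ell$. Coding an integer $n$ with probability $2^{-n}$ gives
$$H(R)\le H(S)+E\sum_\ell n_\ell\le C\mathcal E.$$

Let $Q_R$ be the product law under which $\xi_j/\sqrt{\alpha_j}$ is standard Cauchy for $j\in R$ and standard normal otherwise. Then
$$I(Y;\xi)\le H(R)+E\,\mathrm{KL}\big(\mathcal L(\xi\mid Y)\,\|\,Q_R\big).$$
The divergence is a sum over coordinates of three kinds.

- If $j\in R$, Jensen's inequality bounds the term by $\log\pi+\log(1+r_j)-\frac12\log(2\pi er_j)\le C\chi(r_j)$.
- If $j$ is not raised, the term is $\frac12(r_j-1-\log r_j)\le C\chi(r_j)$.
- If $j$ is raised in an unlisted block, the term is at most $r_j/2\le\lambda_{Yj}/t_\ell$, and (A.7) applies.

The expected total is at most $C\mathcal E$. ∎

### A.3 Proof of Theorem 3.2

Consider the functions $\Psi(a)=-\max_ka_k$ and $\Psi(a)=(\sum_ka_k)\log\sum_ka_k$. Both are supermodular:
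$$\Psi(a\vee b)+\Psi(a\wedge b)\ge\Psi(a)+\Psi(b).$$
For the first, $\int\Psi(w_1h_1,\dots,w_Kh_K)=\operatorname{err}(X)-1$. For the second, the integral is $-I(Y;X)$ minus the average class entropy. When the covariances are diagonal, the following operations preserve the class entropies and do not decrease either integral.

*Centring.* Set the $j$th coordinate of every mean to zero. On each line parallel to the $j$th axis, this replaces each $w_kh_k$ by its symmetric decreasing rearrangement. Lorentz's inequality [14, 6] states that rearranging all arguments in this way does not decrease the integral of a supermodular function.

*Sorting two coordinates.* Suppose that the means are zero. In each class, put the larger of the variances in coordinates $i,j$ at position $i$. Let $\sigma$ exchange these coordinates. Where $|x_i|>|x_j|$, the new densities at $x$ and $\sigma x$ are $h_k(x)\vee h_k(\sigma x)$ and $h_k(x)\wedge h_k(\sigma x)$. Supermodularity therefore applies pointwise.

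Centring followed by finitely many sorting steps proves the commuting case.

For $K=2$, an invertible linear map diagonalizes both covariances. After centring, the problem depends only on the vector $s$ of logarithmic variance ratios. Suppose that $0\le\eta\le s_i-s_j$. Rescale coordinates $i,j$ so that the logarithmic variances of the two classes are $(0,\eta)$ and $(s_i,s_j+\eta)$. Sorting changes the ratios to $(s_i-\eta,s_j+\eta)$. Every vector majorized by $s$ is reached by finitely many such transfers, so (A.2) proves this case.

Finally, for $a_1\ge\dots\ge a_K\ge0$, Chebyshev's sum inequality gives
$$\sum_{l\ge2}a_l\le\sum_{k<l}a_k\wedge a_l=\sum_{l\ge2}(l-1)a_l\le\frac K2\sum_{l\ge2}a_l.$$
Integrate the left inequality for the weighted densities of $X$. Then apply the two-class result to each pair, and integrate the right inequality for $\xi$. ∎

### A.4 Proof of Theorem 3.3

We first show that the sample eigenvalues cannot distinguish the classes.

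**Lemma A.4.** *Under Assumption 2, if $n=N-1\ge20$ and $j\le n/2$, then $E\log^2(\widehat\lambda_{1j}/\widehat\lambda_{2j})\le C/N$.*

*Proof.* The variable $N\widehat\lambda_{1j}$ has the law of $\sigma^2$, where $\sigma$ is the $j$th singular value of $Z\Lambda^{1/2}$. Here $Z$ is a standard Gaussian matrix with $n$ rows, and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ contains the population eigenvalues. By Fatou's lemma, we may truncate to $p\ge2n$ columns.

If $v$ is the corresponding right singular vector, then $|\nabla_Z\sigma|=|\Lambda^{1/2}v|$ almost everywhere. Split $Z$, $\Lambda$ and $v$ after coordinate $m=\lfloor n/2\rfloor$. Let $a$ be the least singular value of the $n\times m$ block $Z_1$. Put $B=Z_2\Lambda_2^{1/2}$ and
$$\omega=\max_{|x|=1}|B^\top x|-\min_{|x|=1}|B^\top x|.$$
Monotonicity of singular values gives $\sigma\ge a\sqrt{\lambda_m}$ and $\|B\|\le\sigma+\omega$. Therefore
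$$a|\Lambda_1^{1/2}v_1|\le\sigma+\|B\|\le2\sigma+\omega,\qquad|\Lambda_2^{1/2}v_2|\le\sqrt{\lambda_m}\le\sigma/a,$$
and hence
$$|\nabla_Z\log\sigma|\le\frac3a+\frac{\omega}{a^2\sqrt{\lambda_m}}.$$

The two-sided Chevet inequality [18, §11.2] gives $E\omega\le C\sqrt{n\lambda_m}$. Since $\omega$ is $2\sqrt{\lambda_m}$-Lipschitz in $Z$, Gaussian concentration gives $E\omega^4\le Cn^2\lambda_m^2$. The Chen–Dongarra bound [10, Proposition A.3] implies $P(a\le x\sqrt n)\le(2ex)^{n-m+1}$, so $Ea^{-8}\le Cn^{-4}$.

By Cauchy–Schwarz, $E|\nabla_Z\log\sigma|^2\le C/n$. Apply the Gaussian Poincaré inequality to $\log(\sigma+\epsilon)$ and let $\epsilon\downarrow0$. ∎

Now suppose that $J^2/N\to c<\infty$. For matrices, $o_P(1)$ refers to the Frobenius norm.

*Step 1: an exact representation.* Let $D_k=\operatorname{diag}(\widehat\lambda_{kj}^{1/2})_{j\le J}$. An orthogonal transformation of the $N$ observations that fixes the vector $\mathbf 1$ preserves both the law of the centred sample and the value of $\widehat\Omega_k$. The score matrix multiplied by $N^{-1/2}D_k^{-1}$ is therefore a uniform orthonormal $J$-frame in $\mathbf 1^\perp$, independent of $D_k$. We may thus write
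$$\widehat\xi_{ki}=D_kM_k^{-1/2}(z_{ki}-\bar z_k).$$
Here the $z_{ki}$ are standard normal in $\mathbb R^J$, independent of each other and of the $D_k$, and $M_k$ is their sample covariance in class $k$.

Let $\bar z_k'$ and $M_k'$ be the mean and covariance of the training part, with divisor $N_1$. Define $\bar z_k''$ and $M_k''$ likewise for the validation part. Let $\mathcal G$ be generated by all the $D_k$, the training vectors $z_{ki}$, and the pairs $(\bar z_k'',M_k'')$. The training scores are $\mathcal G$-measurable.

By the same invariance, a validation score from class $k$ is distributed, given $\mathcal G$, as
$$D_kM_k^{-1/2}\{\bar z_k''-\bar z_k+(M_k'')^{1/2}\eta\}.$$
The vector $\eta$ consists of $J$ coordinates of a uniform point on the sphere of radius $\sqrt{N_2-1}$ in $\mathbb R^{N_2-1}$. By Diaconis and Freedman [9], it is within $O(J/N)$ of standard normal in total variation. Replacing it by a standard normal vector changes all accuracies by $o(1)$, uniformly in $G$.

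*Step 2: expansion of the covariances.* Multiply all scores by $D_1^{-1}$, which leaves QDA unchanged. Lemma A.4 gives $D_1^{-1}D_k=\mathrm{Id}+o_P(1)$.

Each sample mean of the $z_{ki}$ has norm $O_P(\sqrt{J/N})$. Each of $M_k,M_k',M_k''$ differs from $\mathrm{Id}$ by $O_P(1)$ in Frobenius norm and by $O_P(\sqrt{J/N})$ in operator norm. Products of two such differences are therefore $o_P(1)$. Also, $M_k=\rho M_k'+(1-\rho)M_k''+o_P(1)$.

Put $a_i=-\rho/N_1$ for training indices and $a_i=\rho/N_2$ for validation indices, and define
$$\Delta_k=\sum_ia_i(z_{ki}z_{ki}^\top-\mathrm{Id})=\rho(M_k''-M_k')+o_P(1).$$
The conditional validation law of class $k$ and the law fitted by QDA both have mean $o_P(1)$. Their covariances are, respectively,
$$\mathrm{Id}+\Delta_k+o_P(1)\qquad\text{and}\qquad\mathrm{Id}-\gamma\Delta_k+o_P(1),\qquad\gamma=\frac{1-\rho}\rho.\tag{A.8}$$

We have $E\|\Delta_k\|_F^2=(J^2+J)\sum_ia_i^2\to2\kappa^2$. Consider the kernel $h(z,z')=\langle zz^\top-\mathrm{Id},z'z'^\top-\mathrm{Id}\rangle$. For independent standard normal $z,z'$, it has mean zero in each argument, $Eh(z,z')^2=2(J^2+J)$ and $Eh(z,z)^2=O(J^4)$. It follows that
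$$\operatorname{Var}\|\Delta_k\|_F^2=O(J^4/N^3+J^2/N^2),\qquad E\langle\Delta_k,\Delta_l\rangle^2=O(J^2/N^2)\quad(k\ne l).$$
Thus, in probability,
$$\langle\Delta_k,\Delta_l\rangle\to2\kappa^2\,1_{k=l},\qquad\|\Delta_k\|_{\rm op}\to0.\tag{A.9}$$

*Step 3: the limit experiment.* Let $z\sim N(0,\mathrm{Id})$ be independent of $\mathcal G$, and put
$$V_k=\tfrac12(z^\top\Delta_kz-\operatorname{tr}\Delta_k).$$
Diagonalize any linear combination of the $\Delta_k$ and apply Lyapunov's theorem conditionally on $\mathcal G$. By (A.9), $(V_k)\Rightarrow(\kappa U_k)$, where the $U_k$ are independent standard normal.

Let $L_k$ be the density of the conditional validation law with respect to $N(0,\mathrm{Id})$, evaluated at $z$. Expanding the Gaussian log-density by (A.8) and (A.9) gives
$$\log L_k=V_k-\kappa^2/2+o_P(1).$$
The $L_k$ and their limits all have mean one, so the $L_k$ are uniformly integrable.

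Even with access to $\mathcal G$, every classifier has accuracy between $K^{-1}E\min_kL_k$ and $K^{-1}E\max_kL_k$, up to $o(1)$. By Gaussian tilting,
$$\frac1KE\max_kL_k\to\frac1KE\max_ke^{\kappa U_k-\kappa^2/2}=P\Big(U_1+\kappa>\max_{k\ge2}U_k\Big)=A_K(\kappa).$$
The lower bound tends to $A_K(-\kappa)$ in the same way. This settles the case $c=0$.

Suppose that $c>0$. By (A.8), the log-density ratio fitted by QDA is $-\gamma V_k-\gamma^2\kappa^2/2+o_P(1)$. The limit has no ties. With probability tending to one, QDA therefore selects $\arg\min_kL_k$ and reversed QDA selects $\arg\max_kL_k$. Uniform integrability shows that they attain the two bounds.

Finally, suppose that $J^2/N\to\infty$. For any fixed $c$, a classifier may use only the first $\lfloor\sqrt{cN}\rfloor$ scores. Letting $c\to\infty$ completes the proof. ∎
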